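# Centered block slice samplers for constrained Bayesian GLMMs and GAMs: convergence rates that do not depend on the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear mixed models (GLMMs) and generalized additive models (GAMs) with shape or linear inequality constraints can be fitted by a block slice sampler, which attaches a uniform variable to each observation and draws the coefficients from a truncated normal distribution. This sampler is uniformly ergodic. However, it can become arbitrarily slow as the sample size grows. We ask how the likelihood should be divided between the normal kernel and the slices, and propose slicing only the part of each cumulant term that lies above its tangent at a chosen center. We prove that centering at the posterior mode gives a spectral gap of at least $c/d^2$, where $d$ is the number of coefficients and $c$ is an absolute constant. This holds for every sample size, design, response, normal prior and convex constraint set, and a logistic model attains the order $d^{-2}$. We prove that centering at the posterior mean gives a gap of at least $c/\{\kappa^2\log(2\kappa d)\}$ under arbitrary convex constraints, where $\kappa$ is a local condition number. We also obtain a bound free of the data for the full hierarchical sampler with truncated gamma precisions.

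## 1. Introduction

Monotone baseline functions, convex effects and ordered parameters all lead to regression models whose coefficients are confined to a convex set. Product slice samplers (Damien, Wakefield and Walker, 1999) suit these models because each observation only adds linear inequalities to those already present. Ghosal and Ghosh (2022) used such a sampler for constrained generalized linear models. Ren, Morris and Barnett (2022) extended it to GLMMs and GAMs and proved uniform ergodicity, building on Mira and Tierney (2002) and Wang and Roy (2018). These results, like those of Roberts and Rosenthal (1999) for product slice samplers, do not give rates that are uniform in the sample size $N$.

The sampler of Ren et al. places the linear term of the log likelihood in the normal kernel and the cumulant terms in the slices. This division is a choice. Any affine function can be moved from a slice to the kernel without changing the posterior or the form of the updates. In logistic regression, exchanging the labels of the two outcomes already produces a different sampler. We ask whether some division has a convergence rate that no data set can spoil. We show that one does, and determine the order of its worst rate.

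Quantitative results for related samplers depend on the data. For the Pólya-Gamma and Albert–Chib samplers, Lee and Zhang (2024) and, in the probit case, Ascolani and Zanella (2025) give mixing bounds that grow linearly in $N$ when the prior is fixed. Qin and Hobert (2019) obtain rates for the Albert–Chib sampler that are stable in $N$, under assumptions on how the data arise. Some assumption is needed, since both samplers are slow for imbalanced data (Johndrow et al., 2019). Chak and Zanella (2025) obtain bounds for the coordinate Gibbs sampler through local condition numbers, for unconstrained models with Gaussian designs. Wang, Chen and Chewi (2026) treat Langevin dynamics on an orthant when few constraints are active. For slice sampling with one auxiliary variable, Natarovskii, Rudolf and Sprungk (2021) prove a gap of at least $1/(d+1)$ for rotationally invariant log-concave targets.

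Subtracting a tangent is an old device. It appears in the rejection samplers of Nygren and Nygren (2006), and as a control variate in the subsampling methods of Bierkens, Fearnhead and Roberts (2019) and Cornish et al. (2019). Duan, Johndrow and Dunson (2018) recalibrate data augmentation in a different way, with a Metropolis correction. Our contribution is the analysis of this device inside the slice sampler. To our knowledge, these are the first bounds for a data augmentation sampler for logistic or Poisson regression that hold uniformly over all data sets and convex constraints.

## 2. Methods

### 2.1 Constrained Bayesian GLMMs and GAMs

Let $M$ be the $N\times d$ matrix of covariates and spline bases, with rows $m_i^\top$, and let $y$ be the response. The coefficients $\eta$ have a normal prior with mean $b$ and precision $A\succ0$, restricted to a closed convex set $K$ with nonempty interior. Equality constraints are handled by working in the affine hull. The posterior is $\pi\propto e^{-V}\mathbb I_K$, where

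$$
V(\eta)=\tfrac12(\eta-b)^\top A(\eta-b)-y^\top M\eta+\sum_{i=1}^N\xi(m_i^\top\eta)+\text{constant}. \tag{1}
$$

The cumulant function $\xi$ is convex and twice continuously differentiable on $\mathbb R$. Linear, logistic and Poisson regression have $\xi(v)=v^2/2$, $\log(1+e^v)$ and $e^v$. Nothing below changes if $\xi$ depends on $i$, so offsets and the exponential proportional hazards model are covered. We write $\hat\eta$ for the posterior mode and choose the constant so that $V(\hat\eta)=0$.

### 2.2 Centered slice sampler

Fix a center $z\in K$, let $\mu_z$ have entries $\xi'(m_i^\top z)$, and put

$$
f_i(\eta)=\xi(m_i^\top\eta)-\xi(m_i^\top z)-\xi'(m_i^\top z)\,m_i^\top(\eta-z)\ \ge 0 .
$$

The centered sampler alternates

$$
\begin{aligned}
\omega_i\mid\eta&\sim \mathrm U\big(0,e^{-f_i(\eta)}\big),\qquad i=1,\dots,N,\\
\eta\mid\omega&\sim \mathrm N\big(b+A^{-1}M^\top(y-\mu_z),\,A^{-1}\big)\ \text{ restricted to }\ K\cap\{f_i\le-\log\omega_i\text{ for all }i\}.
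\end{aligned}\tag{2}
$$

Its stationary distribution is $\pi$ for every $z$. Since $f_i$ is a convex function of $m_i^\top\eta$, each slice imposes at most two linear inequalities, found by scalar root finding. The sampler of Ren et al. is (2) with $f_i$ replaced by $\xi(m_i^\top\eta)$ and $\mu_z$ by zero.

### 2.3 Truncated gamma precisions

In the hierarchical model of Ren et al., $\eta=(\beta,u_1,u_2)$, where the spline blocks $u_j\in\mathbb R^q$ have prior mean zero. The prior precision is $A(\tau)=\Sigma^{-1}\oplus\tau_1I_q\oplus\tau_2I_q$. With $a=a_0+q/2\ge1$ and $b_0,\tau_0>0$, the joint posterior is proportional to

$$
\exp\Big\{y^\top M\eta-\sum_i\xi(m_i^\top\eta)-\tfrac12(\eta-b)^\top A(\tau)(\eta-b)\Big\}\,\mathbb I_K(\eta)\prod_{j=1}^2\tau_j^{a-1}e^{-b_0\tau_j}\mathbb I(\tau_j\ge\tau_0). \tag{3}
$$

The centered block sampler draws $\tau\mid\eta$ from its truncated gamma conditionals. It then performs (2) with $A=A(\tau)$ and a center $z(\tau)$.

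## 3. Spectral gap and Markov chain central limit theorem

For a Gibbs sampler that alternates between $\eta$ and a latent variable $T$, the Dirichlet form and spectral gap of the $\eta$-chain are

$$
\mathcal E(g)=\mathbb E\operatorname{Var}\{g(\eta)\mid T\}=\inf_\phi\mathbb E\{g(\eta)-\phi(T)\}^2,\qquad \gamma=\inf_g\frac{\mathcal E(g)}{\operatorname{Var}_\pi(g)}. \tag{4}
$$

The chain is reversible with nonnegative spectrum, so it converges in $L^2(\pi)$ at rate $1-\gamma$. We write $\gamma(z)$ for the gap of (2). The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *For every $N$, $M$, $y$, $\xi$, $A$, $b$ and $K$,*
$$\gamma(\hat\eta)\ge c/d^2 .$$
*Started at $\hat\eta$, this chain is within $\varepsilon\in(0,1)$ of $\pi$ in total variation after $Cd^3\log(2d/\varepsilon)$ iterations.*

Section 4 shows that the order $d^{-2}$ is sharp. To do better we need two more quantities. Define

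$$
K_0=\{\eta\in K:V(\eta)\le D\},\quad D=30d,\qquad h_i=\max_{\eta\in K_0}\xi''(m_i^\top\eta),\qquad Q=A+\sum_ih_im_im_i^\top .
$$

The *local condition number* $\kappa\ge1$ is the least number such that $Q\preceq\kappa\nabla^2V$ on $K_0$. It is invariant under linear reparameterization, so collinear spline bases do not inflate it. The *depth* $\delta(z)$ is the infimum of the posterior probabilities of closed halfspaces containing $z$. By Grünbaum's inequality for log-concave laws, the posterior mean $\bar\eta$ has depth at least $1/e$ (Lovász and Vempala, 2007).

**Theorem 2.** *If $\delta=\delta(z)\ge e^{-2d}$, then*
$$\gamma(z)\ge\frac{c}{\kappa^2\log(2\kappa d/\delta)} .$$
*In particular, $\gamma(\bar\eta)\ge c/\{\kappa^2\log(2\kappa d)\}$, however many constraints are active.*

The next result bounds $\kappa$. Part (iii) is a routine variant of local curvature estimates such as those of Chak and Zanella (2025).

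**Proposition 1.** *(i) In the linear model, $\kappa=1$.*

*(ii) In logistic or Poisson regression, $\kappa\le e^r$ if each $m_i^\top\eta$ varies by at most $r$ over $K_0$.*

*(iii) Consider logistic regression with independent $\mathrm N(0,I_d)$ rows. For each $R>0$ there is $C_R$ such that the following holds with probability at least $1-2e^{-cN}$ when $N\ge C_Rd$: we have $\kappa\le C_R$ for all $y$, $A$, $b$ and $K$ with $|\hat\eta|\le R$.*

In the setting of (iii), the mean-centered sampler therefore has relaxation time $1/\gamma=O(\log 2d)$, uniformly in $N\ge C_Rd$ and in the constraints.

For the hierarchical model, let $\gamma_\tau$ be the gap of (2) for precision $A(\tau)$ and center $z(\tau)$. Put $\nu=b_0\tau_0$ and $\Theta=(1+1/\nu)\,\mathbb E(1+E/\nu)^{a-1}$, where $E$ is standard exponential.

**Theorem 3.** *The centered block sampler for (3) has spectral gap at least*
$$\frac{\inf_\tau\gamma_\tau}{1+a(a+1)\Theta^2/\nu}.$$
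*If $z(\tau)$ is the conditional posterior mode, the gap is thus bounded below by a positive number depending only on $d$, $a$ and $b_0\tau_0$.*

### 3.1 Posterior inference and choice of center

In stationarity, the average of $n$ values of any $g\in L^2(\pi)$ has variance at most $2\operatorname{Var}_\pi(g)/(n\gamma)$ and satisfies a central limit theorem (Kipnis and Varadhan, 1986). Under Theorem 1, the number of iterations per effective draw is therefore bounded before the data are seen. This applies, for example, to the value of a monotone spline at any point.

Theorem 2 does not require the exact mean. A log-concave density on $\mathbb R$ with unit variance is bounded by one (Lovász and Vempala, 2007). Hence any $z$ within posterior Mahalanobis distance $1/5$ of $\bar\eta$ has depth at least $1/e-1/5>e^{-2}$. The average of $n$ stationary draws of the mode-centered chain has mean squared Mahalanobis error at most $Cd^3/n$. A pilot run whose length depends only on $d$ thus supplies a valid center with high probability.

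## 4. Illustrative examples

Each example applies (4) with $T_i=-\log\omega_i$. Given $\eta$, the variables $T_i-f_i(\eta)$ are independent standard exponentials.

**a) The uncentered sampler slows down with $N$.** Take the linear model with an intercept only, a $\mathrm N(0,1)$ prior and no constraint. The uncentered sampler is (2) with $z=0$. Let $g=\eta^2/2$. Then $\min_iT_i-g(\eta)$ is exponential with variance $N^{-2}$, while $\operatorname{Var}_\pi(g)\ge\bar\eta^2/(N+1)$. Hence

$$\gamma(0)\le\frac{N+1}{N^2\bar\eta^2}.$$

Here $\kappa=1$ and $\log\{1/\delta(0)\}\sim N\bar\eta^2/2$ as $N\to\infty$ with $\bar\eta\ne0$ fixed. We may add about $N\bar\eta^2$ coordinates that do not enter the likelihood, so that $\delta\ge e^{-2d}$. This shows that the linear dependence on $\log(1/\delta)$ in Theorem 2 cannot be improved.

**b) Theorem 1 is sharp.** Take logistic regression with $d\ge2$, two observations $m_1=e_1$ and $m_2=e_2$, $y=0$, $b=0$, $A=\varepsilon I$, and

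$$K=\{\eta:\ \eta_1,\eta_2\ge0,\ \ 0\le\eta_j\le\eta_1+\eta_2\text{ for }j\ge3\}.$$

The mode is $0$, and $f_1=\log\cosh(\eta_1/2)$ is within $\log2$ of $g=\eta_1/2$. Choosing $\phi=T_1-1$ gives $\mathcal E(g)\le1+\log^22<3/2$.

As $\varepsilon\to0$, the density of $(\eta_1,\eta_2)$ tends to one proportional to $(\eta_1+\eta_2)^{d-2}/\{(1+e^{\eta_1})(1+e^{\eta_2})\}$, and the moments converge. The limit is at least one quarter of the density of $(GB,G(1-B))$, where $G\sim\text{Gamma}(d,1)$ and $B\sim\mathrm U(0,1)$ are independent. Since $\operatorname{Var}(GB)\ge d^2/12$, the limit of $\operatorname{Var}_\pi(g)$ is at least $d^2/192$. Thus $\gamma(\hat\eta)\le300/d^2$ for small $\varepsilon$.

**c) Under monotonicity, the mean can be much better than the mode.** Take the linear model with $K=\{0\le\eta_1\le\dots\le\eta_d\}$, one observation $m_1=e_d$, $y=0$, $b=0$ and $A=\varepsilon I$. The mode is $0$. As $\varepsilon\to0$, the law of $f_1=\eta_d^2/2$ tends to $\text{Gamma}(d/2,1)$. Since $\mathcal E(f_1)\le1$, we get $\gamma(\hat\eta)\le3/d$ for small $\varepsilon$. Theorem 2 gives $\gamma(\bar\eta)\ge c/\log(2d)$.

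## 5. Discussion

Centering changes the mean of the normal kernel and the endpoints of the slices, and removes the dependence of the convergence bound on the sample size. Theorem 1 also covers separated data, rare events and misspecified models. The mode is the center with an unconditional guarantee, while the mean has the stronger guarantee when $\kappa$ is moderate.

Like the results of Ren et al., ours count iterations and assume exact truncated normal draws. They are therefore not directly comparable with bounds for samplers with cheaper steps, such as hit-and-run (Kook and Vempala, 2026). Centering does limit the number of relevant inequalities: by (10) below, on average at most $120\kappa d^2$ slices cut $K_0$, whatever the value of $N$.

Our constants are large, especially in Theorem 3. We do not know whether the factors $\log d$ and $\kappa^2$ in Theorem 2 are necessary.

## Proofs

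We translate coordinates so that the center is the origin, and write $x$ for the parameter. Then $T=f(x)+E$, where $f=(f_1,\dots,f_N)$ and $E$ has independent standard exponential entries. Put

$$W=\sum_if_i,\qquad V_0=V-W,\qquad \ell_i(x)=x\cdot\nabla f_i(x)\ge0 .$$

The function $V_0$ is a convex quadratic, with $V_0(0)=V(0)$ and $\nabla V_0(0)=\nabla V(0)$. The symbols $\pi_0,\mathbb E_0,\mathcal E_0,\gamma_0$ refer to the sampler with the same $f_i$ and with $K$ replaced by $K_0$. The law of $T$ given $x$ is unchanged, so (4) gives $\pi(K_0)\mathcal E_0(g)\le\mathcal E(g)$.

For bounded continuous $\phi$ on $\mathbb R^N$, define the commuting operators $S_i\phi(t)=\int_0^\infty\phi(t+se_i)e^{-s}\,ds$. They satisfy $\partial_iS_i=S_i-1$. For $J\subseteq[N]=\{1,\dots,N\}$, let $S_J=\prod_{j\in J}S_j$, and set

$$
U=S_{[N]}\phi,\qquad \sigma^2=S_{[N]}(\phi^2)-U^2,\qquad U_J=\Big(\prod_{j\in J}\partial_j\Big)U=\Big(\prod_{j\in J}(S_j-1)\Big)S_{J^c}\phi,
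$$
$$
G_J=S_J(U_J^2),\qquad H_{J,i}=S_J(U_{J\cup\{i\}}^2)\quad(i\notin J).
$$

Inside expectations these functions are evaluated at $t=f(x)$. Thus $\bar\phi=U\circ f$ and $\sigma^2\circ f$ are the conditional mean and variance of $\phi(T)$ given $x$. Under both $\mathbb E$ and $\mathbb E_0$,

$$
\mathbb E\{g(x)-\phi(T)\}^2=\mathbb E(g-\bar\phi)^2+\mathbb E\sigma^2. \tag{5}
$$

Part (a) of the first lemma is the Hoeffding variance decomposition for exponential variables.

**Lemma 1.** *The functions $U$, $\sigma^2$ and $G_J$ are $C^1$ with bounded gradients, and:*

*(a) $\sigma^2=\sum_{J\ne\emptyset}G_J$;*

*(b) $\partial_i\sigma^2\le\sigma^2-(\partial_iU)^2$;*

*(c) $\partial_jG_J=G_J-H_{J\setminus\{j\},j}$ for $j\in J$, and $|\partial_iG_J|\le2(G_JH_{J,i})^{1/2}$ for $i\notin J$.*

*Proof.* For bounded continuous $\psi$, the function $F=S_i(\psi^2)-(S_i\psi)^2$ satisfies $\partial_iF=F-\{(S_i-1)\psi\}^2$. This equation has only one bounded solution, so
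$$S_i(\psi^2)=(S_i\psi)^2+S_i\big[\{(S_i-1)\psi\}^2\big].$$
Applying this for $i=1,\dots,N$ gives $S_{[N]}(\phi^2)=\sum_JG_J$. Since $G_\emptyset=U^2$, this is (a).

Next, $\partial_i\sigma^2=\sigma^2+U^2-S_{[N]\setminus\{i\}}(\phi^2)-2U\partial_iU$. Jensen's inequality gives $S_{[N]\setminus\{i\}}(\phi^2)\ge(U-\partial_iU)^2$, which proves (b).

The first part of (c) follows from $\partial_jS_j=S_j-1$. The second follows from $\partial_iG_J=2S_J(U_JU_{J\cup\{i\}})$ and the Cauchy–Schwarz inequality. All the derivatives computed here are bounded and continuous. ∎

The next lemma is standard.

**Lemma 2.** *If $Y$ has a log-concave density $\rho$ on $\mathbb R^k$, then $\mathbb E\{\sup\rho/\rho(Y)\}^{1/2}\le2^k$. If the origin has depth at least $\delta>0$, then $\{\sup\rho/\rho(0)\}^{1/2}\le2^k/\delta$.*

*Proof.* Integrate $\{\rho(r)\rho(r')\}^{1/2}\le\rho((r+r')/2)$ over $r$ and take the supremum over $r'$. This gives the first claim. The convex set $\{\rho>\rho(0)\}$ omits the origin, so it lies in a closed halfspace with the origin on its boundary. Hence $\Pr\{\rho(Y)\le\rho(0)\}\ge\delta$, and Markov's inequality gives the second claim. ∎

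Applied to $\pi$, Lemma 2 yields

$$
\pi(K\setminus K_0)\le2^de^{-15d}\le e^{-2d}/2,\qquad\text{and}\qquad V(0)\le6d=D/5\ \text{ if }\ \delta\ge e^{-2d}. \tag{6}
$$

We now reduce the problem to $K_0$. The integration by parts is in the spirit of Bakry et al. (2008), but we apply it to the conditional variance as well as the conditional mean.

**Lemma 3.** *Suppose that $V(0)\le D/5$, and that for some $\lambda\ge0$ we have $-x\cdot\nabla V(0)\le\lambda\max\{V(x),D\}$ on $K$. Then*
$$1/\gamma\le8/\gamma_0+16(1+\lambda)^2.$$

*Proof.* Let $\chi=1/\max(V,D)$ and $p=x\cdot\nabla V$. By convexity, $\chi$ is nonincreasing along rays from the origin and $p\ge V-V(0)$. Also $\sum_i\ell_i=p-x\cdot\nabla V_0\le p-x\cdot\nabla V(0)$. Therefore

$$\chi p\ge\chi V-\tfrac15,\qquad \chi\sum_i\ell_i\le\chi p+\lambda,\qquad \chi d\le\tfrac1{30}.$$

Let $F\ge0$ be a bounded $C^1$ function of $t$ with bounded gradient. Along each ray in $K$, the function $r^d\chi\,(F\circ f)e^{-V}$ of the radius $r$ starts at zero and stays nonnegative. Integrating its derivative in polar coordinates, and dropping the nonpositive term containing $\chi'$, gives

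$$
\mathbb E\{\chi(p-d)F\}\le\mathbb E\Big(\chi\sum_i\ell_i\,\partial_iF\Big). \tag{7}
$$

All terms are integrable, since $p$ is bounded below and the same argument with $\chi=F=1$ gives $\mathbb Ep\le d$.

Fix $g\in L^2(\pi)$ and a bounded continuous $\phi$. Put $w=U-\mathbb E_0g$, $s=4(1+\lambda)$ and $F=w^2+s\sigma^2$. By Lemma 1(b),
$$\partial_iF\le2w\,\partial_iU-s(\partial_iU)^2+s\sigma^2\le w^2/s+s\sigma^2 .$$
The right side of (7) is thus at most $\mathbb E\{(\chi p+\lambda)(w^2/s+s\sigma^2)\}$. The terms $s\chi p\sigma^2$ on the two sides cancel, leaving

$$
\mathbb E\big[\{(1-1/s)\chi p-\chi d-\lambda/s\}\,w^2\big]\le s\,\mathbb E\{(\lambda+\chi d)\sigma^2\}\le4(1+\lambda)^2\,\mathbb E\sigma^2 .
$$

The expression in braces on the left is at least $\frac45-\frac14-\frac1{30}>\frac12$ outside $K_0$. On $K_0$ it is at least $-\frac15-\frac14-\frac1{30}>-\frac12$. Hence
$$\mathbb Ew^2\le2\,\mathbb E(w^2\mathbb I_{K_0})+8(1+\lambda)^2\,\mathbb E\sigma^2 .$$
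Using $(r+r')^2\le2r^2+2r'^2$ twice, we obtain

$$
\operatorname{Var}_\pi(g)\le10\,\mathbb E(g-\bar\phi)^2+16(1+\lambda)^2\,\mathbb E\sigma^2+8\pi(K_0)\operatorname{Var}_{\pi_0}(g).
$$

The last term is at most $8\mathcal E(g)/\gamma_0$. Now apply (5) and take the infimum over bounded continuous $\phi$, which are dense in $L^2$. ∎

### Proof of Theorem 1

At the mode, $V(0)=0$ and $x\cdot\nabla V(0)\ge0$ on $K$. Thus Lemma 3 applies with $\lambda=0$. Moreover $V_0\ge0$ on $K$, so $W\le D$ on $K_0$. We bound $\gamma_0$ by conductance, comparing the laws of the latent variables as in Lee and Zhang (2024).

For interior points $x,x'$ of $K_0$, let $x_-,x,x',x_+$ lie in that order on a chord of $K_0$ with endpoints $x_\pm$. Their cross-ratio distance is
$$\Delta(x,x')=\frac{|x-x'|\,|x_--x_+|}{|x_--x|\,|x'-x_+|}.$$
We have $x'=(1-\epsilon)x+\epsilon x_+$ with $\epsilon\le\Delta$. Since each $f_i$ is convex and nonnegative,
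$$\sum_i\{f_i(x')-f_i(x)\}_+\le\epsilon W(x_+)\le D\Delta .$$
The same bound holds with $x$ and $x'$ exchanged. The densities of $T$ given $x$ and given $x'$ therefore have overlap
$$\exp\Big[\min\{W(x),W(x')\}-\sum_i\max\{f_i(x),f_i(x')\}\Big]\ge e^{-D\Delta}.$$
Consequently the transition kernel $P_0$ satisfies $\|P_0(x,\cdot)-P_0(x',\cdot)\|_{TV}\le D\Delta(x,x')$.

We use Theorem 2.5 of Lovász and Vempala (2007). For a log-concave law $\pi_0$ supported on the convex body $K_0$ and any measurable partition $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of $K_0$, it states that
$$\pi_0(\mathcal A_3)\ge\Delta(\mathcal A_1,\mathcal A_2)\,\pi_0(\mathcal A_1)\,\pi_0(\mathcal A_2).$$

Let $\theta=\pi_0(\mathcal A)\le1/2$ and $\Phi=\int_{\mathcal A}P_0(x,\mathcal A^c)\,d\pi_0$. Let $\mathcal A_1\subseteq\mathcal A$ and $\mathcal A_2\subseteq\mathcal A^c$ consist of the interior points that change sides with probability at most $1/4$. Then $\Delta(\mathcal A_1,\mathcal A_2)\ge1/(2D)$. By Markov's inequality and reversibility, $\mathcal A\setminus\mathcal A_1$ and $\mathcal A^c\setminus\mathcal A_2$ each have mass at most $4\Phi$.

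If $\Phi\le\theta/8$, it follows that $8\Phi\ge(2D)^{-1}(\theta/2)(1/4)$. So $\Phi\ge\theta/(128D)$ in all cases. Cheeger's inequality (Lawler and Sokal, 1988) gives $\gamma_0\ge c/D^2$, and Lemma 3 gives the bound on the gap.

For the mixing time, let $Z=\int_Ke^{-V}$ and $Z(t)=\int_{K\cap\{f\le t\}}e^{-V_0}$. Starting from the origin we have $T=E$, whose law has density $Z/Z(t)$ with respect to the stationary law of $T$.

Let $r=\varepsilon/(4D)$. A point $x\in rK_0$ has $W(x)\le rD$, so it violates $f(x)\le E$ with probability at most $\varepsilon/4$. By Markov's inequality, with probability at least $1-\varepsilon/2$ the slice contains half of the posterior mass of $rK_0$. On this event,
$$Z(E)\ge\tfrac12\int_{rK_0}e^{-V}\ge\tfrac12r^d\int_{K_0}e^{-V}\ge r^dZ/4 .$$
Conditionally on this event, the next state has density at most $8r^{-d}$ with respect to $\pi$. After $n$ more steps the total variation distance is at most $\varepsilon/2+(8r^{-d})^{1/2}(1-\gamma)^n$. This concludes the proof. ∎

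### Proof of Theorem 2

Change coordinates linearly so that $Q=I$. Then $\sum_ih_im_im_i^\top\preceq I$, and $I/\kappa\preceq\nabla^2V\preceq I$ on $K_0$. By (6), the origin lies in $K_0$ and has depth at least $\delta/2$ under $\pi_0$. Write $\hat x$ for the mode and $L=\log(2\kappa d/\delta)$. Strong convexity puts $K_0$ in the ball of radius $R=(2\kappa D)^{1/2}$ about $\hat x$.

**Step 1: reduction to $K_0$.** By convexity of $V$, every $x\in K$ satisfies $|x-\hat x|\le R\max(V,D)/D$. Hence $|x|\le2R\max(V,D)/D$. Also $|\nabla V(\hat x)-\nabla V(0)|\le R$. Therefore

$$
\begin{aligned}
-x\cdot\nabla V(0)&=-(x-\hat x)\cdot\nabla V(\hat x)-\hat x\cdot\nabla V(\hat x)+x\cdot\{\nabla V(\hat x)-\nabla V(0)\}\\
&\le0+V(0)+R|x|\ \le\ 5\kappa\max(V,D).
\end{aligned}
$$

Lemma 3 applies with $\lambda=5\kappa$, so it suffices to prove $1/\gamma_0\le C\kappa^2L$.

**Step 2: a vector field for each set of observations.** Let $|J|=k\ge1$. We construct a bounded measurable field $v_J$ on $K_0$ such that $m_j^\top v_J(x)=m_j^\top x$ for $j\in J$, and

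$$
\mathbb E_0e^{|v_J|^2/(8\kappa)}\le2\cdot4^k/\delta,\qquad -\mathbb E_0(v_J\cdot\nabla F)\le c_k\,\mathbb E_0F \tag{8}
$$

for every nonnegative $C^1$ function $F$ of $x$. Here $c_k=3k+2\log(2/\delta)$. The point is that neither bound involves $d$ or $K$. We adapt the transport proof of the Prékopa–Leindler inequality (McCann, 1997).

Let $\mathcal L$ be the span of $\{m_j:j\in J\}$, and write $x=(r,s)\in\mathcal L\times\mathcal L^\perp$. If $\mathcal L=\{0\}$, take $v_J=0$. Otherwise the marginal density $\rho(r)=\int\pi_0(r,s)\,ds$ is log-concave by Prékopa's theorem. By Lemma 2, the number $\zeta=\log\{\sup\rho/\rho(0)\}$ satisfies $e^{\zeta/2}\le2^{k+1}/\delta$.

Let $\mathcal T_r$ be the Brenier map from $\pi_0(r,\cdot)/\rho(r)$ to $\pi_0(0,\cdot)/\rho(0)$. It can be chosen jointly measurable (Villani, 2009, Corollary 5.22). Define
$$v=v_J(x)=(r,\ s-\mathcal T_rs),$$
so that $x-v\in K_0$. If $\mathcal L=\mathbb R^d$, this means $v=x$, and the determinants below equal one.

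We use two facts from McCann (1997, Section 4). First, the Monge–Ampère equation holds almost everywhere:
$$\det\nabla\mathcal T_r(s)=\frac{\pi_0(x)\,\rho(0)}{\pi_0(x-v)\,\rho(r)} .$$
Second, if $\mathcal S$ is the gradient of a convex function, then $\int\psi(\mathcal S)\det\nabla\mathcal S\le\int\psi$ for all $\psi\ge0$.

For $0<\epsilon<1$, take $\mathcal S=(1-\epsilon)\,\mathrm{id}+\epsilon\mathcal T_r$, so that $x-\epsilon v=((1-\epsilon)r,\mathcal Ss)$. Concavity of $\log\det$ and strong convexity of $V$ give

$$
\det\nabla\mathcal S\ge(\det\nabla\mathcal T_r)^\epsilon,\qquad \pi_0(x-\epsilon v)\ge\pi_0(x)^{1-\epsilon}\pi_0(x-v)^\epsilon e^{\epsilon(1-\epsilon)|v|^2/(2\kappa)} .
$$

Multiplying these inequalities yields
$$\pi_0(x-\epsilon v)\det\nabla\mathcal S\ge\pi_0(x)\,e^{-\epsilon\zeta}\,e^{\epsilon(1-\epsilon)|v|^2/(2\kappa)} .$$
Multiply by $F(x-\epsilon v)$ and integrate, first in $s$ and then in $r$. Since $\dim\mathcal L\le k$, we get
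$$\mathbb E_0\big\{F(x-\epsilon v)\,e^{\epsilon(1-\epsilon)|v|^2/(2\kappa)}\big\}\le(1-\epsilon)^{-k}e^{\epsilon\zeta}\,\mathbb E_0F .$$
The choice $F=1$, $\epsilon=1/2$ gives the first bound in (8). Dropping the exponential on the left and differentiating at $\epsilon=0$ gives the second, because $k+\zeta\le c_k$.

**Step 3: a recursion over the variance decomposition.** On $K_0$ we have $\nabla f_i(x)=\bar h_i(x)(m_i^\top x)m_i$ with $0\le\bar h_i\le h_i$, because the segment from $0$ to $x$ lies in $K_0$. Hence, for every vector $v$,

$$
2f_i\le h_i(m_i^\top x)^2,\qquad \ell_i\le h_i(m_i^\top x)^2,\qquad (v\cdot\nabla f_i)^2\le\ell_i\,h_i(m_i^\top v)^2. \tag{9}
$$

For bounded continuous $\phi$, define
$$B_k=\mathbb E_0\sum_{|J|=k}\ \sum_{i\notin J}\ell_iH_{J,i},\qquad\text{so that }B_N=0 .$$
By (9) and the Cauchy–Schwarz inequality, $|\nabla\bar\phi|^2\le\sum_i\ell_i(\partial_iU)^2$. Thus $\mathbb E_0|\nabla\bar\phi|^2\le B_0$.

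Fix a nonempty $J$. For $j\in J$, we have $v_J\cdot\nabla f_j=\ell_j\le h_j(m_j^\top v_J)^2$. For $i\notin J$, Lemma 1(c) and (9) give
$$|(v_J\cdot\nabla f_i)\,\partial_iG_J|\le\tfrac12\ell_iH_{J,i}+2h_i(m_i^\top v_J)^2G_J .$$
The chain rule and Lemma 1(c) now yield
$$-v_J\cdot\nabla(G_J\circ f)\ge\sum_{j\in J}\ell_jH_{J\setminus\{j\},j}-\tfrac12\sum_{i\notin J}\ell_iH_{J,i}-2|v_J|^2G_J .$$
Apply (8) with $F=G_J\circ f$ and sum over $|J|=k$. This gives
$$B_{k-1}\le\tfrac12B_k+\sum_{|J|=k}\mathbb E_0\{(c_k+2|v_J|^2)G_J\}.$$
Iterating, we obtain
$$\mathbb E_0|\nabla\bar\phi|^2\le\sum_{k=1}^N2^{1-k}\sum_{|J|=k}\mathbb E_0\{(c_k+2|v_J|^2)G_J\}.$$

**Step 4: removing the dependence on $N$.** Let $\Lambda_i=\max_{K_0}f_i$. By (9) and $\sum_ih_i|m_i|^2\le d$,

$$
\sum_i\Lambda_i\le\tfrac12d\,(2R)^2=120\kappa d^2=:\Lambda. \tag{10}
$$

Slice $i$ cuts $K_0$ only if $T_i<\Lambda_i$, which has probability at most $\Lambda_i$.

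Call $\phi$ *admissible* if it is continuous, takes values in $[0,1]$, and depends on $t$ only through $(\min(t_i,\Lambda_i))_{i\le N}$. For such $\phi$ we have $|U_J|\le2^{|J|}$, and $U_J(t)=0$ whenever $t_j\ge\Lambda_j$ for some $j\in J$. Hence $G_J(t)\le\prod_{j\in J}4\Lambda_j$ for $t\ge0$. The sum of these products over $|J|=k$ is at most $(4\Lambda)^k/k!$.

Given $0<\epsilon\le1$, put $t_k=k\log(16\Lambda)+\log\{2/(\delta\epsilon)\}$. Apply the inequality $r\le t_k+e^{r-t_k}$ with $r=|v_J|^2/(8\kappa)$. By (8),
$$\sum_{|J|=k}\mathbb E_0(2|v_J|^2G_J)\le16\kappa t_k\sum_{|J|=k}\mathbb E_0G_J+\frac{16\kappa\epsilon}{k!}.$$
The numbers $2^{1-k}(c_k+16\kappa t_k)$ are at most $C\kappa\{L+\log(1/\epsilon)\}$. Step 3 and Lemma 1(a) therefore give

$$
\mathbb E_0|\nabla\bar\phi|^2\le C\kappa\{L+\log(1/\epsilon)\}\,\mathbb E_0\sigma^2+32\kappa\epsilon. \tag{11}
$$

**Step 5: bounded test functions.** Let $0\le g\le1$, with $\pi_0(g=0)\ge1/2$ and $\theta=\pi_0(g=1)>0$. We claim that

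$$
\theta\le C\kappa^2L\,\mathcal E_0(g). \tag{12}
$$

The function $\mathbb E_0(g\mid T)$ takes values in $[0,1]$ and depends only on $(\min(T_i,\Lambda_i))_i$. It is thus an $L^2$ limit of admissible functions. So it suffices to prove (12) with $\mathcal E_0(g)$ replaced by $e_\phi=\mathbb E_0\{g-\phi(T)\}^2$, for admissible $\phi$. We may assume $e_\phi\le\theta/32$.

By (5) and Chebyshev's inequality, $\pi_0(|g-\bar\phi|>1/4)\le\theta/2\le1/4$. Put $w=\min\{(2\bar\phi-1/2)_+,1\}$. Then $\pi_0(w=0)\ge1/4$ and $\theta'=\pi_0(w=1)\ge\theta/2$.

Recall that $\operatorname{Ent}_{\pi_0}(w^2)\ge\mathbb E_0(w^2\log\psi)$ whenever $\psi\ge0$ and $\mathbb E_0\psi\le1$. As in Barthe and Roberto (2003), take $\psi=0$ on $\{w=0\}$, $\psi=1+1/(4\theta')$ on $\{w=1\}$, and $\psi=1$ elsewhere. This gives
$$\operatorname{Ent}_{\pi_0}(w^2)\ge\theta'\log\{1+1/(4\theta')\}\ge\tfrac12\theta\log\{1+1/(2\theta)\}.$$

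A law on a convex set whose potential has Hessian at least $I/\kappa$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(w^2)\le2\kappa\,\mathbb E|\nabla w|^2$ (Bobkov and Ledoux, 2000). We have $|\nabla w|\le2|\nabla\bar\phi|$, and $\mathbb E_0\sigma^2\le e_\phi$ by (5). Applying (11) with $\epsilon=\theta/(2^{11}\kappa^2)$ gives
$$\theta\log\{1+1/(2\theta)\}\le C\kappa^2\{L+\log(1/\theta)\}\,e_\phi+\theta/4 .$$
Since $\theta\le1/2$, the last term is at most half of the left side. Also $L+\log(1/\theta)\le CL\log\{1+1/(2\theta)\}$. The logarithms in $\theta$ cancel, which proves (12).

**Step 6: all test functions.** We use Maz'ya's truncation argument, as in Barthe and Roberto (2003). Let $g\ge0$ with $\pi_0(g=0)\ge1/2$, and put $g_j=\min\{(2^{-j}g-1)_+,1\}$ for $j\in\mathbb Z$.

For consecutive stationary states $x,x'$ we have $\mathcal E_0(g)=\frac12\mathbb E_0\{g(x)-g(x')\}^2$. Since $\sum_j2^j|g_j(x)-g_j(x')|=|g(x)-g(x')|$, it follows that $\sum_j4^j\mathcal E_0(g_j)\le\mathcal E_0(g)$. By (12),
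$$\mathbb E_0g^2\le16\sum_j4^j\pi_0(g\ge2^{j+1})\le C\kappa^2L\,\mathcal E_0(g).$$

For general $g$, subtract a median and apply this bound to the positive and negative parts. Their Dirichlet forms sum to at most $\mathcal E_0(g)$. Thus $1/\gamma_0\le C\kappa^2L$, and Step 1 concludes the proof. ∎

### Proof of Theorem 3

We first use the comparison principle for hybrid Gibbs chains (Qin, Ju and Wang, 2025). Conditioning on $\tau$ gives
$$\mathbb E\operatorname{Var}(g\mid\tau,\omega)\ge\Big(\inf_\tau\gamma_\tau\Big)\,\mathbb E\operatorname{Var}(g\mid\tau).$$
It remains to bound the gap of the exact Gibbs sampler for $(\eta,\tau)$. Its two marginal chains have the same gap, namely one minus the squared maximal correlation of $\eta$ and $\tau$. So we may work with functions of $\tau$.

Let $s_j=|u_j|^2/2$, and let $V_*$ be (1) with $A=A(\tau_0,\tau_0)=:A_*$. Integrating $\tau$ out of (3) shows that the marginal density of $\eta$ is proportional to $e^{-V_*}\mathbb I_K\,\psi(s_1)\psi(s_2)$, where
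$$\psi(s)=\frac1{b_0+s}\,\mathbb E\Big\{1+\frac{E}{\tau_0(b_0+s)}\Big\}^{a-1}.$$
With $b_1=b_0+1/\tau_0$, we have $1\le(b_1+s)\psi(s)\le\Theta$.

The Hessian of $\log(b_1+|u|^2/2)$ is at least $-I/(8b_1)\succeq-\tau_0I/8$. Hence the marginal density equals a density whose potential has Hessian at least $\frac78A_*$, multiplied by a factor whose maximum and minimum have ratio at most $\Theta^2$. The Brascamp–Lieb inequality and the Holley–Stroock perturbation bound give
$$\operatorname{Var}(F)\le\tfrac87\Theta^2\,\mathbb E(\nabla F^\top A_*^{-1}\nabla F).$$

Take $F=\mathbb E\{\phi(\tau)\mid\eta\}$ with $\phi$ bounded. Then $\nabla_\beta F=0$ and $\nabla_{u_j}F=-u_j\operatorname{Cov}(\phi,\tau_j\mid\eta)$. Given $\eta$, the variable $\tau_j-\tau_0$ is smaller in likelihood ratio order than a gamma variable with shape $a$ and rate $b_0+s_j$. Therefore
$$|u_j|^2\operatorname{Var}(\tau_j\mid\eta)\le\frac{2s_j\,a(a+1)}{(b_0+s_j)^2}\le\frac{a(a+1)}{2b_0}.$$
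The $\tau_j$ are conditionally independent, so Bessel's inequality gives
$$\nabla F^\top A_*^{-1}\nabla F\le\frac{a(a+1)}{2\nu}\operatorname{Var}(\phi\mid\eta).$$
Hence
$$\operatorname{Var}(\phi)=\operatorname{Var}(F)+\mathbb E\operatorname{Var}(\phi\mid\eta)\le\{1+a(a+1)\Theta^2/\nu\}\,\mathbb E\operatorname{Var}(\phi\mid\eta).$$
This proves the first statement. The second follows from Theorem 1. ∎

### Proof of Proposition 1

Part (i) holds because $\xi''$ is constant. Part (ii) follows from $|(\log\xi'')'|\le1$.

For (iii), consider the sets $\{m:|m^\top\eta|\le2R+2,\ |m^\top v|\ge1/2\}$ with $|\eta|\le R+1$ and $|v|=1$. Each has standard normal probability above $1/2$, and the class has Vapnik–Chervonenkis dimension at most $Cd$. For $N\ge Cd$, standard bounds (Vershynin, 2018, Chapters 7 and 8) show that, with probability at least $1-2e^{-cN}$, every such set contains at least $N/4$ rows and $M^\top M\preceq4NI$.

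Put $h=\xi''(2R+2)$. On this event $Q\preceq A+NI$, and $\nabla^2V\succeq A+(hN/16)I$ on the ball of radius $R+1$. If $hN/32>30d$, then $V>D$ at every point of $K$ at distance one from $\hat\eta$. By convexity, $K_0$ lies in that ball, and so $\kappa\le16/h$. ∎
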